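\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}
\title{On the Absorption Time of the Imitation Strategy on the Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players on an $n$-cycle play a symmetric $2\times2$ game with their neighbours and revise their strategies synchronously by proportional imitation. Initially they cooperate independently with a constant probability $p\in(0,1)$. Cooper, Dyer and Mohanaraj divided the normalised payoffs into six regions. In two of these, which contain half of the Snowdrift games, their bound on the absorption time is $O(n)$. We prove that in all six regions the absorption time is $\Theta(\log n)$ with high probability. Outside a small triangle of Harmony games, we also prove that its ratio to $\log n$ converges in probability, and we identify the limit. The limit has a closed form in three regions. In the other three it involves the exponential rate at which long runs of defectors occur. In the two regions where the previous bound was linear, the limit is given by a root of an explicit cubic whenever $p\ge0.95$. Payoffs on the borders between the regions are not treated.
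\end{abstract}

\section{Introduction}

Evolutionary game theory asks how behaviour spreads in a population whose members tend to adopt the strategies that pay best. In the simplest setting each player either cooperates or defects. Two cooperators receive $R$ each and two defectors receive $P$ each. When the strategies differ, the cooperator receives $S$ and the defector receives $T$. Following Santos, Pacheco and Lenaerts~\cite{SPL}, we take
\[
R=1,\qquad P=0,\qquad -1\le S\le1,\qquad 0\le T\le2 .
\]
The quadrants of this square are the Prisoner's Dilemma, the Stag Hunt, the Snowdrift game and the Harmony game.

Since the work of Nowak and May~\cite{NM}, such games have often been placed on a graph, with interaction only along edges. A standard update rule is \emph{proportional imitation}~\cite{Schlag}: a player looks at a random neighbour and, if the neighbour earns more, adopts that neighbour's strategy with probability proportional to the difference. The synchronous form of this rule has been simulated extensively; see the survey~\cite{RCS}.

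Cooper, Dyer and Mohanaraj~\cite{CDM} analysed this form of the rule on the cycle, from a random initial configuration. They divided the payoffs into six regions, A to F. Defection takes over in A, and cooperation in the other five. Their bound on the absorption time is $O(\log n)$ in D, E and F. The same is true in A, where their Theorem~1 states $O(n)$ but its proof gives $O(\log n)$. In B and C their Theorem~2 gives $O(n)$. We know of no later improvement of these bounds.

Related results concern other update rules. Fixation of a single mutant on the cycle was studied in~\cite{ON,ATN}. For the Pavlov rule, Dyer \emph{et al.}~\cite{DGGIJ} proved fast convergence on the cycle, and Mossel and Roch~\cite{MR} proved slow convergence on trees. Evilsizor and Lanchier~\cite{EL} and Foxall and Lanchier~\cite{FL} gave conditions for one strategy to win on the infinite line under two asynchronous rules.

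Here we show that the absorption time is $\Theta(\log n)$ with high probability in all six regions. Except in the part of E where $T<1/6$, a triangle of area $1/144$, we also determine the leading constant. When cooperation wins, the constant is set by the slower of two mechanisms. One is the erosion of an unusually long run of defectors. The other is the unusually long survival of a small group of defectors.

The main difficulty in B and C is that a short run of defectors can travel through cooperators. The linear bound in~\cite{CDM} uses the claim that a run of four cooperators can never be deleted, and this claim is incorrect (see Section~\ref{sec:discussion}). Our proofs for these regions use no indestructible runs, and we assume no result of~\cite{CDM}. We do take from that paper the division into regions and the three-state matrix describing an isolated run of defectors. Potential functions built from weights on runs were used in~\cite{DGGIJ}. Our Lemma~\ref{lem:front} adapts the interface and martingale arguments of~\cite{EL,FL}.

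Section~\ref{sec:prelim} defines the process. Section~\ref{sec:cycle} states and proves the results. Section~\ref{sec:discussion} discusses the claim just mentioned, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Write $\xi_t(x)=1$ if site $x$ cooperates at time $t$, and $\xi_t(x)=0$ if it defects. Let $P_x$ be the total payoff of $x$ against its two neighbours. In each generation every site $x$ independently chooses a uniformly random neighbour $y$, and adopts the strategy of $y$ with probability
\[
\max\Bigl\{0,\frac{P_y-P_x}{2\alpha}\Bigr\},\qquad\text{where }\alpha=\max\{T,1\}-\min\{S,0\}.
\]
We say that $x$ \emph{copies} $y$ only if this changes the strategy of $x$. The \emph{absorption time} $\tau_n$ is the first time at which the process on the $n$-cycle is in a configuration that cannot change.

The same rule defines a process on $\Z$. We construct both processes from independent inputs $U_{x,t}$, so that $\xi_{t+1}(x)$ is a function of $U_{x,t}$ and of $\xi_t$ on $[x-2,x+2]$. This gives the following property, which we call \emph{locality}: $\xi_t(x)$ depends only on the initial states and inputs of the sites within distance $2t$ of $x$.

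A \emph{c-run} is a maximal interval of cooperators, and a \emph{d-run} is a maximal interval of defectors. A run of length one is a \emph{singleton}, and any other run is \emph{long}. Put
\[
\beta=\frac{S+1-T}{4\alpha},\qquad \sigma=\frac{2S-T}{4\alpha},\qquad
\delta=\frac{2T-S-1}{4\alpha},\qquad \gamma=\frac{2T-2S}{4\alpha}.
\]
Across an edge joining a c-run to a d-run, copying is possible in at most one direction. Its probability in one generation, including the choice of neighbour, is as follows.
\begin{center}
\begin{tabular}{|l|l|c|l|}
\hline
c-run & d-run & probability & who copies\\ \hline
long & long & $|\beta|$ & the defector if $\beta>0$, otherwise the cooperator\\
singleton & long & $|\sigma|$ & the defector if $\sigma>0$, otherwise the cooperator\\
long & singleton & $|\delta|$ & the cooperator if $\delta>0$, otherwise the defector\\
singleton & singleton & $|\gamma|$ & the cooperator if $\gamma>0$, otherwise the defector\\ \hline
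\end{tabular}
\end{center}
Each of these probabilities is at most $1/2$, and
\begin{equation}\label{eq:rel}
\sigma\le\beta,\qquad \delta\le\gamma,\qquad g:=\beta+\delta=\gamma+\sigma=\frac{T}{4\alpha}\in\Bigl[0,\frac14\Bigr].
\end{equation}
The six regions of~\cite{CDM} correspond to the following signs.
\begin{center}
\begin{tabular}{|c|l|cccc|}
\hline
Region & Payoffs & $\beta$ & $\sigma$ & $\delta$ & $\gamma$\\ \hline
A & $T>S+1$ & $-$ & $-$ & $+$ & $+$\\
B & $(S+1)/2<T<S+1$ and $T>2S$ & $+$ & $-$ & $+$ & $+$\\
C & $(S+1)/2<T<2S$ & $+$ & $+$ & $+$ & $+$\\
D & $2S<T<(S+1)/2$ & $+$ & $-$ & $-$ & $+$\\
E & $S<T<2S$ and $T<(S+1)/2$ & $+$ & $+$ & $-$ & $+$\\
F & $T<S$ & $+$ & $+$ & $-$ & $-$\\ \hline
\end{tabular}
\end{center}

\section{Imitation on the cycle}\label{sec:cycle}

\noindent\textbf{Initial configuration:} Unless we say otherwise, the sites start independently, as cooperators with a fixed probability $p\in(0,1)$ and as defectors with probability $q=1-p$. The payoffs are fixed, and constants may depend on $S$, $T$ and $p$.

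\medskip
In regions B to F we need the rate at which long d-runs occur. For the process on $\Z$, let
\[
G_s(m)=\Pr\bigl(\xi_s\equiv0\text{ on }[1,m]\bigr).
\]
Locality gives $G_s(m+m'+4s)\le G_s(m)G_s(m')$. By Fekete's lemma, the limit $\rho_s=\lim_{m\to\infty}G_s(m)^{1/m}$ exists and
\begin{equation}\label{eq:fekete}
G_s(m)\ge\rho_s^{\,m+4s}\qquad(m\ge1).
\end{equation}
Define
\[
\rho=\sup_{s\ge0}\rho_s,\qquad \nu=(1-\beta+\beta\rho)^2 .
\]
Then $\rho\ge\rho_0=q$, and Lemma~\ref{lem:rho} will show that $\rho<1$.

\begin{thm}\label{thm:A}
In region A the process reaches the all-defect state with high probability, and
\[
\tau_n\sim\frac{\log n}{-2\log(1-q|\beta|)} .
\]
\end{thm}

\begin{thm}\label{thm:BC}
In regions B and C, let $\mu$ be the largest eigenvalue of
\[
M=\begin{pmatrix}
(1-\delta)^2&2\delta(1-\delta)&\delta^2\\
2\beta(1-\beta)&(1-\beta)^2&0\\
\beta^2&2\beta(1-\beta)&(1-\beta)^2
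\end{pmatrix},
\]
and let $\lambda=\max\{\mu,\nu\}$. Then $\lambda<1$, the process reaches the all-cooperate state with high probability, and
\[
\tau_n\sim\frac{\log n}{\log(1/\lambda)} .
\]
Moreover, $\lambda=\mu$ whenever $p\ge0.95$, and $\lambda=\nu>\mu$ whenever $p$ is sufficiently small.
\end{thm}

\begin{thm}\label{thm:DEF}
In regions D, E and F the process reaches the all-cooperate state in time $\Theta(\log n)$ with high probability. Let $\lambda=\max\{\mu,\nu\}$, where
\[
\mu=\begin{cases}
\max\bigl\{1-2|\delta|,\ (1-|\delta|)^2(1-2\gamma),\ (1-|\delta|)^2(1-\gamma-|\sigma|)^2\bigr\}&\text{in D},\\
\max\bigl\{1-2|\delta|,\ (1-|\delta|)^2(1-2\gamma)\bigr\}&\text{in E},\\
\max\bigl\{1-2|\delta|,\ (1-|\delta|-|\gamma|)^2\bigr\}&\text{in F}.
\end{cases}
\]
Then $\tau_n\sim\log n/\log(1/\lambda)$ in D, in F, and in the part of E where $T\ge1/6$. Moreover, $\rho=\frac12\bigl(q+\sqrt{q^2+4pq}\bigr)$ in D, and $\rho=q$ in F.
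\end{thm}

\begin{rem}
\emph{With high probability} (w.h.p.) means with probability tending to $1$ as $n\to\infty$. We write $\tau_n\sim c\log n$ if $\tau_n/\log n\to c$ in probability. The matrix $M$ describes the length of an isolated d-run of length at most three. It is the transient part of the chain in~\cite[Lemma~13]{CDM}.
\end{rem}

\subsection{Analysis}

Call cooperation the \emph{losing} strategy in region A, and defection the losing strategy in the other regions. Let $u(t)$ be the probability that, on $\Z$, site $0$ plays the losing strategy at time $t$.

\begin{lem}\label{lem:line}
Suppose that $\lambda_-^{t+o(t)}\le u(t)\le\lambda_+^{t+o(t)}$, where $0<\lambda_-\le\lambda_+<1$. Then, for every $\varepsilon\in(0,1)$, w.h.p.\ the losing strategy disappears from the cycle and
\[
\frac{(1-\varepsilon)\log n}{\log(1/\lambda_-)}\le\tau_n\le\frac{(1+\varepsilon)\log n}{\log(1/\lambda_+)} .
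\]
\end{lem}

\begin{proof}
Let $t_-$ and $t_+$ be the integer parts of the two bounds. By locality, a site of the cycle plays the losing strategy at time $t$ with probability $u(t)$, provided that $4t+1\le n$. Since $nu(t_+)\to0$, w.h.p.\ this strategy is absent at time $t_+$. At time $t_-$ we can choose $\lfloor n/(4t_-+1)\rfloor$ sites whose states are independent. Since $nu(t_-)/(4t_-+1)\to\infty$, w.h.p.\ the losing strategy is present at time $t_-$. When both events occur, $t_-<\tau_n\le t_+$.
\end{proof}

From now on we work on $\Z$. We will twice use the following fact. For $b,y\in(0,1]$ and every $t$, there is an integer $m\in[0,t]$ with
\begin{equation}\label{eq:best}
y^m\Pr\bigl(\Bin(t,b)=m\bigr)\ge\frac{(1-b+by)^t}{t+1},
\end{equation}
because the left side sums over $m$ to $(1-b+by)^t$.

\subsubsection{Emergence of defection}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:A}}]
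Put $b=|\beta|$. Defectors never change. By~\eqref{eq:rel}, a cooperator copies each defecting neighbour with probability at least $b$. So a long c-run loses its two ends independently, each with probability at least $b$, and a singleton disappears with probability at least $2b\ge1-(1-b)^2$. Hence a c-run of length $\ell$ survives to time $t$ with probability at most $\Pr(Z<\ell)$, where $Z$ has law $\Bin(2t,b)$. Therefore
\[
u(t)\le\sum_{\ell\ge1}\ell q^2p^\ell\Pr(Z<\ell)=O(t+1)\,\E[p^Z]=O(t+1)(1-qb)^{2t}.
\]

Conversely, suppose that $[-m-1,m+1]$ is an initial c-run with two defectors on each side. While it is long, it loses each end with probability exactly $b$. Thus $u(t)\ge q^4p^{2m+3}\Pr(\Bin(t,b)=m)^2$. By~\eqref{eq:best}, we obtain $u(t)=(1-qb)^{2t+o(t)}$, and Lemma~\ref{lem:line} applies.
\end{proof}

\subsubsection{Properties of runs}

In the rest of the analysis the payoffs lie in one of the regions B to F. A configuration is \emph{finite} if it has finitely many defectors. In that case $X$ denotes the number of defectors and $k$ the number of d-runs. A prime denotes the value one generation later.

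For one generation, let $\pi(x)$ be the site copied by $x$, with $\pi(x)=x$ if $x$ does not change. Two neighbours cannot copy each other, so $\pi$ is non-decreasing. The \emph{image} of a run $Q$ is $\pi^{-1}(Q)$. The images are therefore intervals, possibly empty, which cover $\Z$ in the original order. Every new run is a union of images. A run with an empty image has length at most two.

Suppose that some defectors are \emph{marked}. A mark is kept as long as its site defects, and every site that becomes a defector receives a mark. For a finite configuration define
\[
\Phi=k+\sum_{\text{d-runs }Q}\max\{3,\ \text{number of marked sites in }Q\}.
\]
Unless we say otherwise, all defectors are marked. Then $X\le\Phi\le X+3k\le4X$.

\begin{lem}\label{lem:mono}
For a finite configuration the following statements hold.
\begin{enumerate}
\item $k-k'$ is at least half the number of empty images.
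\item $\Phi'\le\Phi$ for every marking. If all defectors are marked, then $\Phi-\Phi'$ is at least the number of d-runs of length at least four that lose a site.
\item For $s\ge h$, all but at most $4k_h$ of the defectors at time $s$ have defected throughout $[h,s]$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $e_{\rm c}$ and $e_{\rm d}$ count the c-runs and the d-runs with empty image. There are $k$ d-runs and $k+1$ c-runs, so $k-k'\ge\max\{e_{\rm c},e_{\rm d}\}$. This proves (1).

The image of a singleton d-run has at most three sites. A long d-run can be copied only by a singleton cooperator, and only when $\sigma<0$. In that case $\gamma>0$, so nobody copies this cooperator, and its image is empty. Thus the long d-runs gain at most $e_{\rm c}\le k-k'$ sites in total. The function $\max\{3,\cdot\}$ is subadditive, so joining images into runs does not increase the sum in $\Phi$. When all defectors are marked, the loss of a site from a d-run of length at least four saves a further unit. This proves (2).

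For (3), start at time $h$ with no marks, so that $\Phi=4k_h$, and apply (2).
\end{proof}

The next lemma says that keeping many runs alive for a long time is very unlikely.

\begin{lem}\label{lem:few}
There is a constant $c>0$ such that, from every finite configuration,
\[
\Pr(k_{2j}\ge m)\le\exp(5X_0-cmj)\qquad(j\ge1,\ m>0).
\]
\end{lem}

\begin{proof}
Fix $\xi_t$, and let $Q$ be a d-run with left end $x$. Say that $Q$ \emph{succeeds} if $|Q|\ge4$ and $x$ changes in the next generation, or if a run contained in $[x-4,x+4]$ has an empty image in one of the next two generations. We claim that success has probability at least some constant $c_1>0$. Let $c_2=\min\{\beta,|\sigma|,|\delta|,|\gamma|\}>0$.

If $\sigma<0$ and a singleton cooperator in $[x-1,x+3]$ is adjacent to $Q$, then its image is empty with probability at least $c_2$. Assume that this is not the situation.
\begin{itemize}
\item Let $Q$ be long. Each end of $Q$ in $[x,x+2]$ changes with probability between $c_2$ and $1/2$, and is not copied. This proves the claim if $|Q|\ge4$. It also proves it if $|Q|=2$, by letting both ends change. If $|Q|=3$, the image has size two with probability at least $c_2/2$.
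\item Let $Q$ be a singleton. If neither neighbour can copy it, its image is empty with probability at least $c_2$. Otherwise, with probability at least $c_2/2$, one neighbour copies it and nothing is copied across its other edge. The image then has size two.
\end{itemize}
When the image has size two, either an adjacent c-run has an empty image, or the image is a d-run of length two in $[x-1,x+2]$. In the latter case the argument above applies in the second generation. This proves the claim.

Given $\xi_t$, the success of $Q$ depends only on inputs within distance $7$ of $x$. Select every tenth d-run, beginning with the first. The selected left ends are at least $20$ apart, so the successes are independent and involve different runs. Put $\Psi=\Phi+k$. By Lemma~\ref{lem:mono}, $\Psi_t-\Psi_{t+2}$ is at least half the number of successes. Hence, for some $c>0$,
\[
\E[e^{\Psi_{t+2}}\mid\xi_t]\le e^{\Psi_t-ck_t}.
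\]
Iterating gives $\E\exp\bigl(c\sum_{i<j}k_{2i}\bigr)\le e^{\Psi_0}\le e^{5X_0}$. Since $k_t$ is non-increasing, Markov's inequality completes the proof.
\end{proof}

Next we limit how far defectors can advance into cooperators.

\begin{lem}\label{lem:front}
There is a constant $\theta>0$ with the following property. From any configuration equal to $1$ on $(-\infty,0]$, the probability that a defector ever appears in $(-\infty,-m]$ is at most $e^{-\theta m}$, for every $m\ge1$.
\end{lem}

\begin{proof}
If $\delta<0$, a long c-run never loses a site. So assume $\delta>0$. Let $x$ be the leftmost defector, and let $\ell\le\infty$ be the length of its run. Put $Y=x+\varphi(\ell)$, where
\[
\varphi(0)=\varphi(1)=\tfrac12,\qquad\varphi(2)=1+\tfrac\beta8,\qquad\varphi(\ell)=\tfrac32\quad(\ell\ge3).
\]
Put $Y=\infty$ if there is no defector. Note that $\varphi$ is non-decreasing.

If $\ell\ge2$, the left end of the run changes with probability $\beta$, and its right end with probability at most $\beta$. So we can couple with independent Bernoulli$(\beta)$ variables $I,J$ to get
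\[
Y'-Y\ge I+\varphi(\ell-I-J)-\varphi(\ell).
\]
This also holds if the run disappears, since then $x'\ge x+2$. If $\ell=1$, the defector does not change. Its left neighbour copies it with probability $\delta$, and its right neighbour with probability at least $\delta$. So, with independent Bernoulli$(\delta)$ variables $I,J$,
\[
Y'-Y\ge-I+\varphi(1+I+J)-\varphi(1).
\]
For $\ell=1,2,3$, the means of these lower bounds are respectively
\[
\tfrac14\beta\delta(1-\delta),\qquad\tfrac14\beta^2+\tfrac18\beta^3,\qquad\tfrac14\beta^2(1-\beta).
\]
For $\ell\ge4$ the mean is at least $\beta-\beta^2/2$. The lower bounds are bounded variables with finitely many possible laws, all of positive mean. Hence $e^{-\theta Y_t}$ is a supermartingale for small $\theta>0$. We have $Y_0\ge3/2$, whereas $x\le-m$ implies $Y\le3/2-m$. The maximal inequality gives the result.
\end{proof}

Return to the random initial configuration. For an interval $W$, let $\xi^W$ be the process that uses the same inputs as $\xi$, but starts from $\xi_0$ on $W$ and from $1$ elsewhere. Let $\mathcal H_m$ be the event that $\xi^{(-\infty,-2m-1]}$ never has a defector in $[-m,\infty)$, and that $\xi^{[2m+1,\infty)}$ never has one in $(-\infty,m]$. By Lemma~\ref{lem:front} and independence of the two sides,
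\begin{equation}\label{eq:shield}
\Pr(\mathcal H_m)\ge(1-e^{-\theta m})^2>0 .
\end{equation}
This event is independent of $\xi_0$ on $[-2m,2m]$ and of the inputs at sites in $(-m,m)$. Sets of defectors at distance more than four evolve without affecting one another. So, on $\mathcal H_m$, the processes $\xi$ and $\xi^{[-2m,2m]}$ agree on $[-m,m]$ for as long as the defectors of the latter stay in $[-m+5,m-5]$.

\begin{lem}\label{lem:rho}
We have $\rho<1$.
\end{lem}

\begin{proof}
Take $m=10$ above, and require $\xi_0\equiv1$ on $[-20,20]$. This shows that $\Pr(\xi_t(0)=1)\ge c_0$ for all $t$, for some $c_0>0$. In particular, $\rho_s<1$ for each $s$, by~\eqref{eq:fekete}. It remains to bound $\rho_s$ uniformly for large $s$.

Consider $\xi^W$ with $W=[1,N]$. By Lemma~\ref{lem:few}, we can fix $h$ so that $\Pr(k_h\ge c_0N/20)\le e^{-N}$. The variables $\xi_h(x)$ are independent within each residue class modulo $4h+1$, and they equal $\xi^W_h(x)$ at all but $4h$ sites of $W$. By Hoeffding's inequality, for large $N$ the configuration $\xi^W_h$ has at least $c_0N/2$ cooperators in $W$, except with probability $e^{-c'N}$. Here $c'>0$ depends on $h$ but not on $N$.

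Fix $s\ge h$. Outside the two exceptional events, Lemma~\ref{lem:mono}(3) leaves at least $3c_0N/10$ cooperators in $W$ at time $s$. For large $N$ one of them lies in $[1+2s,N-2s]$, where $\xi_s=\xi^W_s$. Thus $G_s(N-4s)\le e^{-N}+e^{-c'N}$, and $\rho_s\le e^{-\min\{1,c'\}}$ for all $s\ge h$.
\end{proof}

The rate $\rho$ was defined using one very long interval. We need it to control the total length of many d-runs of moderate length. The following lemma does this by cutting the history of the process into pieces that can be repeated periodically.

\begin{lem}\label{lem:gaps}
For all $\varepsilon,\Lambda>0$ there is a time $s$ with the following property. If $W$ is an interval of sufficiently large length $N$, then there is an event $\mathcal G$, determined by $\xi^W$ up to time $s$, such that this process satisfies
\[
\Pr(\mathcal G^c)\le e^{-\Lambda N},\qquad k_s\le\varepsilon N\ \text{ on }\mathcal G,\qquad
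\E\bigl[\rho^{-X_s};\mathcal G\bigr]\le e^{\varepsilon N}.
\]
\end{lem}

\begin{proof}
Let $\varepsilon_1>0$ be small. Using Lemma~\ref{lem:few}, choose $h$ with $\Pr(k_h>\varepsilon_1N)\le e^{-(\Lambda+1)N}$. Next choose $\varepsilon_2>0$ so small that $2^{4h}\varepsilon_2\le\varepsilon_1$ and, for large $N$,
\begin{equation}\label{eq:entropy}
\sum_{j\le2^{4h}\varepsilon_2N}\binom Nj^2\,2^{4hj}\le e^{\varepsilon_1N}.
\end{equation}
Finally choose $s\ge h$ with $\Pr(k_s>\varepsilon_2N)\le e^{-(\Lambda+1)N}$. Let $\mathcal G=\{k_h\le\varepsilon_1N,\ k_s\le\varepsilon_2N\}$. If $\varepsilon_1\le\varepsilon$, the first two assertions hold.

\emph{Loops.} A \emph{type} is a $0$--$1$ array with four columns and rows $0,\dots,s$, whose rows $h,\dots,s$ are zero. There are $2^{4h}$ types. A \emph{loop} of type $\psi$ and length $m\ge0$ is an array $\zeta=(\zeta_r(y))$, with $0\le r\le s$ and $0\le y\le m+3$, such that row $s$ is zero and both the first four and the last four columns equal $\psi$.

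For $2\le y\le m+1$, let $\mathcal A_y(\zeta)$ be the event that $\xi_0(y)=\zeta_0(y)$ and that, for every $r<s$, the input $U_{y,r}$ applied to row $\zeta_r$ produces $\zeta_{r+1}(y)$. Events at different sites are independent. The \emph{weight} of $\zeta$ is $\prod_{y=2}^{m+1}\Pr(\mathcal A_y(\zeta))$. Let $Z_\psi(m)$ be the total weight of the loops of type $\psi$ and length $m$. We claim that
\begin{equation}\label{eq:loop}
Z_\psi(m)\le\rho^m .
\end{equation}
We may assume that $m\ge1$ and that some such loop $\zeta^*$ has positive weight. Fix $j_0$ with $j_0m\ge2s+2$. Glue together $j_0$ copies of $\zeta^*$, then any $j$ loops of this type and length, and then $j_0$ more copies of $\zeta^*$, with consecutive loops sharing four columns. The result is a loop of length $L=(j+2j_0)m$, and its weight is the product of the weights.

If all its events $\mathcal A_y$ occur, induction on $r$ shows that $\xi_r$ agrees with its row $r$ on $[2+2r,L+1-2r]$. For $r\le s$ this interval contains the $j$ middle loops. So different choices of these loops give disjoint events, and each event forces $\xi_s\equiv0$ on $[2+2s,L+1-2s]$. Hence $G_s(L-4s)\ge c^*Z_\psi(m)^j$, with $c^*>0$ independent of $j$. Letting $j\to\infty$ gives $Z_\psi(m)\le\rho_s^m$, which proves~\eqref{eq:loop}.

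\emph{Cutting the history.} Call $x$ a \emph{cut} if $[x,x+3]\subseteq W$ and these four sites defect in $\xi^W$ throughout $[h,s]$. Their history is the type of the cut. By Lemma~\ref{lem:mono}(3), at least $X_s-4k_h$ sites defect throughout $[h,s]$, and at most $2h$ of them lie outside $W$. They form at most $k_h$ intervals, since the unchanged part of a d-run can shrink only from its ends. So there are at least $X_s-7k_h-2h$ cuts.

In each d-run at time $s$, take the leftmost cut $x$, and the rightmost cut $\bar x\ge x$ of the same type in that run. Record $x$, $\bar x$ and the type, and repeat with the cuts to the right of $\bar x$. Each d-run produces at most $2^{4h}$ records, and the intervals $[x,\bar x]$ are disjoint and cover all cuts. Thus, on $\mathcal G$,
\[
\sum(\bar x-x)\ge X_s-8\varepsilon_1N-2h .
\]
By~\eqref{eq:entropy}, at most $e^{\varepsilon_1N}$ lists of records can occur on $\mathcal G$.

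For each record, the history on $[x,\bar x+3]$ is a translate of a loop, and the corresponding events $\mathcal A_y$ occur for $y\in[x+2,\bar x+1]$. These sets of sites are disjoint for different records. By independence, a union bound and~\eqref{eq:loop}, a given list occurs with probability at most $\rho^{\sum(\bar x-x)}$. Therefore
\[
\E\bigl[\rho^{-X_s};\mathcal G\bigr]\le e^{\varepsilon_1N}\rho^{-8\varepsilon_1N-2h}.
\]
This is at most $e^{\varepsilon N}$ when $\varepsilon_1$ is small and $N$ is large.
\end{proof}

\subsubsection{Emergence of cooperation}

Let $\mu$ and $\lambda$ be as in Theorems~\ref{thm:BC} and~\ref{thm:DEF}. In region E put
\[
\omega=(1-|\delta|)(1-\gamma)(1-\sigma)+\gamma\sigma,\qquad\lambda_+=\max\{\lambda,\omega^2\}.
\]
In the other four regions put $\lambda_+=\lambda$. The matrix $M$ is primitive, with row sums $1$, $1-\beta^2$ and $1$. Hence
\begin{equation}\label{eq:mu}
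1-\beta^2\le\mu<1\qquad\text{in B and C}.
\end{equation}
It is immediate that $\mu<1$ in D, E and F, and that $\omega<1$. By Lemma~\ref{lem:rho}, we have $0<\lambda\le\lambda_+<1$ in all five regions. We begin with the lower bound.

\begin{lem}\label{lem:lower}
We have $u(t)\ge\lambda^{t+o(t)}$.
\end{lem}

\begin{proof}
Suppose that $[-m-1,m+1]$ consists of defectors at time $s$. While the unchanged part of this interval has at least two sites, each of its ends changes with probability at most $\beta$, and its interior does not change. Thus
\[
u(s+t)\ge G_s(2m+3)\Pr\bigl(\Bin(t,\beta)=m\bigr)^2 .
\]
By~\eqref{eq:fekete} and~\eqref{eq:best}, $\liminf u(t)^{1/t}\ge(1-\beta+\beta\rho_s)^2$. Taking the supremum over $s$ gives $\liminf u(t)^{1/t}\ge\nu$.

It remains to obtain $\mu$. If $\delta<0$, consider the patterns $11011$, $1101011$ and, in region D, $1101001011$. The pairs of cooperators at their ends never change. The terms in the definition of $\mu$ are exactly the probabilities that these patterns stay unchanged for one generation. Each pattern occurs initially with a defector at $0$ with positive probability, so $u(t)=\Omega(\mu^t)$.

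If $\delta>0$, start with a single defector at $0$. Let $r_j(y)$ be the probability that $y$ is the only defector after $j$ generations. Then $\sum_yr_j(y)=(M^j)_{11}$, and $r_j$ is symmetric and supported on $[-j,j]$. By the Cauchy--Schwarz inequality,
\[
r_{2j}(0)\ge\sum_yr_j(y)^2\ge\frac{((M^j)_{11})^2}{2j+1}=\mu^{2j+o(j)} .
\]
Fix $j$. Require the process to be back in its initial state at every multiple of $2j$ up to $t$, and then to stay unchanged until time $t$. This has probability at least $r_{2j}(0)^{t/(2j)}(1-\delta)^{4j}$. It depends only on inputs in $[-2j,2j]$, and it keeps all defectors in that interval. Take $m=2j+10$, and require also that $\mathcal H_m$ occurs and that $0$ is the only initial defector in $[-2m,2m]$. By independence and~\eqref{eq:shield}, $\liminf u(t)^{1/t}\ge r_{2j}(0)^{1/(2j)}$. Now let $j\to\infty$.
\end{proof}

The upper bound will follow from Lemma~\ref{lem:gaps} and an estimate for finite configurations.

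\begin{lem}\label{lem:finite}
For every $\lambda_1>\lambda_+$ there is a constant $K\ge1$ such that, from every finite configuration,
\[
\Pr(X_t>0)\le K^{k_0}\rho^{-X_0}\lambda_1^t .
\]
\end{lem}

Put $z=1/\rho$. To prove Lemma~\ref{lem:finite}, it is enough to define an integer $\iota$ and a weight $H$ on configurations with $0<X<\infty$ such that, for some constant $C_0$,
\begin{equation}\label{eq:scheme}
\begin{gathered}
0\le\iota'\le\iota\le5k,\qquad \tfrac12\le H\le C_0^kz^X,\qquad H'\le3H,\\
\E[H';\iota'=\iota]\le\lambda_+H .
\end{gathered}
\end{equation}
Here $\iota=H=0$ when $X=0$. Indeed, $V=K_0^\iota H$ then satisfies $\E[V']\le(\lambda_++3/K_0)V\le\lambda_1V$ for large $K_0$. So $\Pr(X_t>0)\le2\E[V_t]\le2V_0\lambda_1^t$, which gives the lemma with $K=2C_0K_0^5$. We construct $\iota$ and $H$ separately for the two signs of $\delta$.

\bigskip
\noindent\textbf{Regions B and C}
\medskip

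We must show that a neighbouring singleton cooperator cannot make an outermost d-run of length at most three survive at a rate above $\mu$.

\begin{lem}\label{lem:weight}
In B and C there is a function $f$ with values in $[\frac12,\frac76]$, defined on finite configurations whose leftmost d-run has length at most three, such that $\E[f';k'=k]\le\mu f$.
\end{lem}

\begin{proof}
If $k'=k$, then no image is empty. So the images are the new runs, and long d-runs gain no sites. In particular, a d-run of length at most three keeps length at most three, and $f'$ is defined.

\emph{The eigenvector.} Let $(v_1,v_2,v_3)$ be the positive right eigenvector of $M$ with $v_1=1$. Put $v_0=0$ and $w=1-v_2$. The last two rows of $M$ give
\[
v_2=\frac{2\beta(1-\beta)}{\mu-(1-\beta)^2},\qquad v_3-v_2=v_2\Bigl(\frac{\beta}{2(1-\beta)}-w\Bigr).
\]
By~\eqref{eq:mu}, $0\le w\le\beta/(2-\beta)$. Since $\beta\le1/4$, it follows that
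\[
0\le v_3-v_2\le\frac{\beta}{2(1-\beta)}-w,\qquad \frac67\le v_1,v_2,v_3\le\frac76 .
\]
The first row gives $1-\mu=2\delta(1-\delta)w+\delta^2(1-v_3)\le2\delta w$. The second gives $\beta^2-(1-\mu)=w\bigl(\mu-(1-\beta)^2\bigr)\le2\beta w$. Adding these, we get $w\ge\beta^2/(2g)$.

Put $a_\ell=(1-\beta)v_\ell+\beta v_{\ell-1}$ for $\ell=1,2,3$, and $b_\ell=(1-\delta)v_\ell+\delta v_{\ell+1}$ for $\ell=1,2$. Then
\begin{equation}\label{eq:eig}
\mu=(1-\delta)b_1+\delta b_2,\qquad\mu v_\ell=(1-\beta)a_\ell+\beta a_{\ell-1}\quad(\ell=2,3),
\end{equation}
and the estimates above give
\begin{equation}\label{eq:diff}
a_2-a_1=\beta-(1-\beta)w\le\beta,\qquad a_3-a_2\le\frac\beta2-w\le\frac{\beta\delta}{2g}.
\end{equation}

\emph{The function.} In region B a singleton cooperator is never copied, and $k$ decreases whenever it changes. The upper bounds below therefore remain valid there if we replace $\sigma$ by $0$ and $\gamma$ by the smaller number $g$. We make this replacement for the rest of the proof. In both regions we then have
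\[
0\le\sigma\le\beta,\qquad\gamma+\sigma=g\le\tfrac14,\qquad\kappa:=\beta-\sigma=\gamma-\delta\ge0 .
\]
Let $\ell$ be the length of the leftmost d-run. Set $f=v_\ell$ if the c-run on its right is long. Set $f=v_\ell-\eta_\ell$ if that c-run is a singleton, where
\[
\eta_1=\tfrac95\gamma,\qquad\eta_2=\tfrac12\delta(1-\sigma)^2,\qquad\eta_3=0 .
\]
These values lie in $[\frac12,\frac76]$. If the c-run is long, the size of the image of the d-run is governed by $M$. Since $f'\le v_{\ell'}$, the required inequality follows.

Now let the c-run be a singleton $y$. Site $y+1$ copies $y$ with probability at most $\sigma$, independently of the sites to its left. On $\{k'=k\}$, the c-run stays a singleton if neither neighbour copies $y$. If $\ell\ge2$, then $y-1$ copies $y$ with probability $\sigma$. If $\ell=1$, then $y$ copies $y-1$ with probability $\gamma$, and in that event $k'=k$ requires $y+1$ to copy $y$. Hence
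\[
\E[f';k'=k]\le
\begin{cases}
(1-\sigma)a_\ell+\sigma a_{\ell-1}-(1-\sigma)^2\bigl((1-\beta)\eta_\ell+\beta\eta_{\ell-1}\bigr),&\ell=2,3,\\
(1-\gamma)b_1+\gamma\sigma b_2-(1-\gamma)(1-\sigma)(1-\delta)\eta_1,&\ell=1.
\end{cases}
\]
Since $\mu<1$, it suffices to bound the right side by $\mu v_\ell-\eta_\ell$. By~\eqref{eq:eig}, this amounts to
\begin{align}
\kappa(a_\ell-a_{\ell-1})+\eta_\ell\bigl(1-(1-\sigma)^2(1-\beta)\bigr)&\le(1-\sigma)^2\beta\eta_{\ell-1}\qquad(\ell=2,3),\label{eq:c23}\\
\eta_1\bigl(1-(1-\gamma)(1-\sigma)(1-\delta)\bigr)&\le\kappa(b_1-\sigma b_2)+\delta(b_2-\sigma b_2).\label{eq:c1}
\end{align}

\emph{The three inequalities.} We have $\kappa/g\le1-\sigma/g\le1-4\sigma\le(1-\sigma)^4$. By~\eqref{eq:diff}, the left side of~\eqref{eq:c23} for $\ell=3$ is at most $\frac12\beta\delta(1-\sigma)^4$, which is the right side.

For $\ell=2$, use $1-(1-\sigma)^2(1-\beta)\le3\beta$ and $(1-\sigma)^{-2}\le16/9$. The left side of~\eqref{eq:c23} is at most
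\[
\beta(\kappa+3\eta_2)\le(1-\sigma)^2\beta\bigl(\tfrac{16}9\kappa+\tfrac32\delta\bigr)\le(1-\sigma)^2\beta\eta_1 .
\]

Finally, $(1-\gamma)(1-\sigma)\ge3/4$, so the left side of~\eqref{eq:c1} is at most $\gamma(0.45+1.35\delta)$. Since $b_1,b_2\in[\frac67,\frac76]$ and $\sigma\le\frac14-\delta$, the right side is at least
\[
\gamma\bigl(\tfrac67-\tfrac76\sigma\bigr)\ge\gamma(0.56+1.16\delta).
\]
As $\delta\le1/4$, this proves~\eqref{eq:c1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite} in B and C]
Call the leftmost and rightmost d-runs the two \emph{end runs}, counting the same run twice if $k=1$. Let $\iota$ be $3k$ plus the number of end runs of length at least four. If $k$ decreases, so does $\iota$. If $k'=k$, an end run of length at most three stays so. Thus $\iota'\le\iota$, and equality means that $k'=k$ and that neither end run crosses the threshold.

Let $H=z^\Phi f$ if the left end run has length at most three. If only the right end run does, use the mirror image of $f$. If neither does, let $H=z^\Phi$. The first line of~\eqref{eq:scheme} follows from Lemma~\ref{lem:mono}.

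In the first two cases, Lemma~\ref{lem:weight} and $\Phi'\le\Phi$ give $\E[H';\iota'=\iota]\le\mu H$. In the third case, the leftmost and rightmost defectors change independently with probability $\beta$. On $\{\iota'=\iota\}$, no term of $\Phi$ increases and the end runs keep length at least four. So each of these two changes reduces $\Phi$ by one, and
\[
\E[H';\iota'=\iota]\le(1-\beta+\beta/z)^2H=\nu H.\qedhere
\]
\end{proof}

\bigskip
\noindent\textbf{Regions D, E and F}

\begin{proof}[Proof of Lemma~\ref{lem:finite} in D, E and F]
Here long c-runs never lose sites. Let $\iota$ be $k$ plus the number of singleton c-runs. Let $H=z^{X^*}$, where $X^*\le X+k$ is the number of sites outside long c-runs. Both $\iota$ and $H$ are non-increasing, so the first line of~\eqref{eq:scheme} holds. If $\iota'=\iota$, then no image is empty, and every singleton c-run has a singleton image. We must bound $\E[H'/H;\iota'=\iota]$.

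Suppose that the leftmost or rightmost d-run lies between two long c-runs. If it is long, the changes at its two ends give the bound $\nu$. If it is a singleton, it must not change, which gives the bound $1-2|\delta|\le\mu$.

Otherwise $k\ge2$, and each of these two d-runs has a singleton cooperator on its inner side. Let $x$ be the leftmost defector. We assign a factor to the left side as follows.
\begin{enumerate}
\item If the run of $x$ is long, $x$ joins a long c-run with probability $\beta$. The factor is $1-\beta+\beta/z=\sqrt\nu$. In the remaining cases $x$ is a singleton.
\item In F, site $x$ must not change. The factor is $1-|\delta|-|\gamma|$.
\item In D or E, suppose that $x+2$ is a singleton defector. Nobody copies $x+1$, so $x+1$ must not change, and hence neither must $x$. The factor is $(1-|\delta|)(1-2\gamma)$.
\item In D, suppose that $x+2$ belongs to a long d-run. The same reasoning gives the factor $(1-|\delta|)(1-\gamma-|\sigma|)$.
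\item In E, suppose that $x+2$ belongs to a long d-run. Either $x+1$ and $x+2$ both change, or none of $x,x+1,x+2$ changes. The factor is $\omega$.
\end{enumerate}
Assign a factor to the right side symmetrically. Cases 1 and 2 use only the input at $x$, cases 3 and 4 also use that at $x+1$, and case 5 also uses that at $x+2$. So the two sides use disjoint inputs, unless $\gamma>0$ and the configuration is $\cdots1101011\cdots$. In that exceptional case none of the three middle sites may change, which has probability $(1-|\delta|)^2(1-2\gamma)\le\mu$. In every other case the expectation is at most the product of the two factors. The square of each factor is at most $\lambda_+$, so~\eqref{eq:scheme} holds.
\end{proof}

We can now prove the upper bound in all five regions.

\begin{lem}\label{lem:upper}
We have $u(t)\le\lambda_+^{t+o(t)}$.
\end{lem}

\begin{proof}
Fix $\lambda_1>\lambda_+$, and take $K$ from Lemma~\ref{lem:finite}. Fix $\varepsilon>0$ and $\Lambda$ with $e^{-4\Lambda}\le\lambda_+$, and take $s$ from Lemma~\ref{lem:gaps}. Let $W=[-2t,2t]$ and $N=4t+1$. By locality, $\xi_t(0)=\xi^W_t(0)$. Apply the Markov property to $\xi^W$ at time $s$. For large $t$,
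\[
u(t)\le\Pr(\mathcal G^c)+\lambda_1^{t-s}\,\E\bigl[K^{k_s}\rho^{-X_s};\mathcal G\bigr]
\le e^{-\Lambda N}+(eK)^{\varepsilon N}\lambda_1^{t-s}.
\]
Hence $\limsup u(t)^{1/t}\le(eK)^{4\varepsilon}\lambda_1$. Let $\varepsilon\to0$, and then let $\lambda_1\to\lambda_+$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:BC}}]
Here $\lambda_+=\lambda<1$, so Lemmas~\ref{lem:line}, \ref{lem:lower} and~\ref{lem:upper} give the absorption time.

Suppose that $q\le0.05$, and consider $\xi^{[1,N]}$. Lemma~\ref{lem:mono} gives $X_s\le4X_0$. By Markov's inequality applied to $6^{X_0}$,
\[
G_s(N-4s)\le\Pr(X_0\ge N/4-s)\le6^{s-N/4}(1+5q)^N .
\]
Hence $\rho\le1.25\cdot6^{-1/4}<5/6$. Since $\beta\le1/4$, we obtain $\nu\le(1-\beta/6)^2\le1-\beta^2\le\mu$. On the other hand, $\rho\ge q$ gives $\nu\ge(1-\beta p)^2$ for every $p$, and this exceeds $\mu$ when $p$ is small.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:DEF}}]
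The same three lemmas give absorption at all-cooperate in time $\Theta(\log n)$, and they give the constant whenever $\lambda_+=\lambda$. This equality holds in D and F by definition.

In E we have $\alpha=1$, $g=T/4$ and $|\delta|<(1-T)/4$, so $|\delta|+g<1/4$. Since $\gamma\sigma\le g^2/4$,
\[
\omega\le(1-|\delta|)(1-g)+\tfrac12g^2\le1-|\delta|-\tfrac34g,
\qquad\text{so}\qquad
\omega^2\le1-2|\delta|+\delta^2-\tfrac98g .
\]
If $T\ge1/6$, then $\delta^2\le25/576$ and $9g/8\ge27/576$. Hence $\omega^2\le\mu$ and $\lambda_+=\lambda$.

It remains to compute $\rho$. In F cooperators never change, so $G_s(m)\le q^m$ and $\rho=q$.

In D, let $\rho_*$ be the positive root of $y^2=qy+pq$. An interval of length $m$ initially contains no two adjacent cooperators with probability $\Theta(\rho_*^m)$. Adjacent cooperators never change, so $\rho\le\rho_*$. Conversely, suppose that $[1-2s,m+2s]$ initially contains no two adjacent cooperators. By locality, we may fill its complement with defectors without affecting $\xi_s$ on $[1,m]$. Then no defector ever changes. In every generation the remaining cooperators change independently, each with probability at least $2|\sigma|$, since $\gamma\ge|\sigma|$. Therefore $\rho_s\ge\rho_*\bigl(1-(1-2|\sigma|)^s\bigr)$, and letting $s\to\infty$ gives $\rho=\rho_*$.
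\end{proof}

\subsection{Summary}

The table compares the bounds for fixed $p\in(0,1)$.
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Payoffs & Bound in~\cite{CDM} & This paper\\ \hline
A & $O(\log n)$ & $\tau_n\sim\log n/(-2\log(1-q|\beta|))$\\
B and C & $O(n)$ & $\tau_n\sim\log n/\log(1/\lambda)$, with $\lambda=\mu$ if $p\ge0.95$\\
D and F & $O(\log n)$ & $\tau_n\sim\log n/\log(1/\lambda)$, with $\lambda$ in closed form\\
E with $T\ge1/6$ & $O(\log n)$ & $\tau_n\sim\log n/\log(1/\lambda)$\\
E with $T<1/6$ & $O(\log n)$ & $\tau_n=\Theta(\log n)$ w.h.p.\\ \hline
\end{tabular}
\end{center}

\section{Discussion}\label{sec:discussion}

If four consecutive cooperators could never be deleted in B and C, one might hope to obtain a logarithmic bound by treating the stretches between such runs separately. Lemma~11 of~\cite{CDM} asserts that they cannot be deleted in region B. However, in that region each step of the following sequence on the $8$-cycle has positive probability:
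\[
11110110\ \to\ 11100110\ \to\ 11101110\ \to\ 01000100\ \to\ 00000000 .
\]
In the first two steps a singleton defector moves one place to the left, by growing on one side and then shrinking on the other. Repeating this move carries it any distance through cooperators. Lemma~\ref{lem:front} replaces the deterministic assertion by an exponential tail bound. In particular, Theorem~\ref{thm:BC} confirms the statement of~\cite[Theorem~2]{CDM} while strengthening it.

Theorem~\ref{thm:BC} also shows how the initial density matters. When cooperators are scarce, long d-runs determine the absorption time, and the leading constant tends to infinity as $p\to0$. When $p\ge0.95$, the time is determined by short d-runs that repeatedly fail to close. Increasing $p$ to any larger constant below $1$ then leaves the leading term unchanged.

\section{Conclusions and open problems}\label{sec:conclusion}

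From an independent random start of constant density, synchronous proportional imitation on the cycle is absorbed in logarithmic time w.h.p.\ in each of the six regions. We have determined the leading constant except in the triangle $T/2<S<T<1/6$. There our bounds on it are $1/\log(1/\lambda)$ and $1/\log(1/\lambda_+)$, and they need not coincide.

We have no closed form for $\rho$ in B, C or E. We also do not know whether, in B and C, the change from $\nu$ to $\mu$ occurs at a single value of $p$. The borders between the regions need a separate analysis, because Lemma~\ref{lem:few} requires all four switching probabilities to be non-zero. Finally, it would be interesting to determine the fluctuations of $\tau_n$ about its leading term.

\end{document}
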